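# Capture Windows and NP-Hardness in Prospect-Theoretic Pursuit-Evasion Differential Games with Linear Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the capturability conditions of Wang, Yang and Wang for pursuit-evasion (PE) differential games under Cumulative Prospect Theory (CPT) can be improved. The pursuer is rational, the evader is loss averse with unit gain and loss sensitivities, and equilibria are stabilizing linear feedbacks valid from every initial state. When either player is the stronger one, a single eigenvalue decides capture outside an explicit range of loss aversion. Firstly, inside this range, capture and non-capture can be prescribed on any two disjoint compact sets by a game of suitable dimension. Secondly, in dimension $n$ the levels of loss aversion that give capture can form at least $2^{n-3}+1$ separate windows, so a capture threshold need not exist even in $\mathbb R^3$. Finally, with the dimension as part of the input, deciding capture is NP-hard at every level in the range. For a stronger evader, the eigenvalue gives the infimal excess loss multiplier needed for capture within a factor of two, and achieving any smaller factor is NP-hard.

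## 1. Introduction

In the linear-quadratic (LQ) PE differential game with integrator dynamics, capture between rational players is decided by comparing two control capability matrices [2]. Wang, Yang and Wang [1] let the players evaluate an uncertain state weight by CPT [3]. They reduce the game to coupled algebraic Riccati equations (AREs), derive sufficient conditions for capture, and show that an irrational evader can be captured even when it is the stronger player.

In the isotropic examples of [1], capture is lost (stronger pursuer) or gained (stronger evader) when the evader's loss multiplier crosses a threshold. It is natural to hope that the sufficient conditions can be tightened into a formula for such a threshold.

Earlier work does not settle this. Brouwer's theorem gives sufficient conditions for the solvability of coupled AREs [4]. The general necessary and sufficient conditions for feedback equilibria are stated in terms of that solvability [5], [6], and explicit descriptions are available for scalar games [5], [7], [8]. NP-hardness is known for several linear control design problems [9] and for the critical speed ratio of pursuit in polyhedral domains [10]. Universality is known for the equilibrium sets of finite games [11]. The game of [1] has no obstacles, no drift and no constraints on the gains, and both players are fully actuated, so those constructions do not apply to it.

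The question addressed here is: *does a threshold, or any efficiently checkable exact criterion, govern the capture of a loss-averse evader?* The answers below concern the equilibria constructed in [1], in the setting of its experiments on the evader's loss multiplier (Section 2).

1. Outside an explicit range of loss aversion, one eigenvalue decides capture (see Proposition 1). Inside it, every pattern on disjoint compact sets occurs, whichever player is stronger (see Theorem 1(a)).

2. The number of capture windows can be exponential in the dimension. Two windows already occur in the three-dimensional model of [1] (see Theorem 1(b) and Section 5).

3. In variable dimension, deciding capture is NP-hard throughout the range. For a stronger evader, the first condition of [1, Theorem 1(b)] estimates the required excess loss multiplier within a factor of two. No polynomial-time method has a better factor unless P = NP (see Theorem 1(c) and Corollary 1).

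The proofs separate time scales. It is known from singularly perturbed Nash games that feedback in fast modes changes the reduced slow game [12], [13], and coupled AREs with several small parameters are treated in [14]. The new ingredients are a closed-form recursion through $n$ time scales, an error bound that covers all solutions, and a construction that uses the choice of fast equilibria to compute.

Section 2 describes the model, Section 3 states the main result, and Section 4 proves it. Section 5 gives explicit examples and Section 6 concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, and $e_1$ is the first unit vector. Inequalities between symmetric matrices refer to the semidefinite order. Rational data are encoded in binary.

## 2. Model of Loss-Averse Evasion

The performance indices are recalled in 2.1, and the capture set is defined in 2.2.

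### 2.1 CPT-Based PE Differential Game

The relative position obeys
$$
\dot x=B_1u-B_2v,\qquad x(0)=x_0\in\mathbb R^n, \tag{1}
$$
where $B_1,B_2$ are nonsingular. In [1], $n=3$. For positive definite $Q,R,\Pi,\Sigma$, put
$$
J_r=\int_0^\infty(x^\top Qx+u^\top Ru-v^\top\Pi v)\,dt,\qquad \sigma=\int_0^\infty x^\top\Sigma x\,dt .
$$
The state weight is $Q$ plus a standard normal multiple of $\Sigma$. By [1, Proposition 2], the CPT indices are
$$
J_i=J_r+(-1)^i\big(\chi_i^+\sigma^{\alpha_i}-\epsilon_i\chi_i^-\sigma^{\beta_i}\big).
$$
Here $\alpha_i,\beta_i$ are the gain and loss sensitivities, $\epsilon_i$ is the loss multiplier, and $\chi_i^\pm$ are positive constants.

Throughout, the pursuer is rational, and the evader has $\alpha_2=\beta_2=1$, $\epsilon_2>1$ and any probability weighting allowed in [1]. Then $\chi_2^+=\chi_2^-=:\chi$, and
$$
J_1=J_r,\qquad J_2=J_r-\kappa\sigma,\qquad \kappa\triangleq(\epsilon_2-1)\chi>0. \tag{2}
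$$
We call $\kappa$ the *level of loss aversion*. Any exact criterion for the equilibria of [1] must cover this case.

Let $S_1=B_1R^{-1}B_1^\top$ and $S_2=B_2\Pi^{-1}B_2^\top$. The first two scenarios of [1] are treated together with the following notation.

| | Condition | $S$ | $D$ | $Q_*$ |
|---|---|---|---|---|
| **Scenario 1** | $S_1>S_2$ | $S_2$ | $S_1-S_2$ | $Q$ |
| **Scenario 2** | $S_2>S_1$ | $S_1$ | $S_2-S_1$ | $\kappa\Sigma-Q$ |

### 2.2 Capture Set and Coupled AREs

**Definition 1 (Capture set).** The *capture set* $\mathcal K$ consists of those $\kappa>0$ for which there are feedbacks $u=K_1x$, $v=K_2x$ such that $F=B_1K_1-B_2K_2$ is Hurwitz and the pair is a CPT-Nash equilibrium from every $x_0$. That is, the pursuer cannot lower $J_1$, and the evader cannot raise $J_2$, by a unilateral deviation with square-integrable control and state. The connected components of $\mathcal K$ are the *capture windows*. □

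The next lemma is the standard characterization [5], [6] in convenient variables.

**Lemma 1.** In Scenarios 1 and 2, $\kappa\in\mathcal K$ if and only if
$$
PDP+WSW=Q_*,\qquad 2WSW-PDW-WDP=\kappa\Sigma \tag{3}
$$
has a symmetric solution $(P,W)$ with $W>0$.

*Proof:* For a pair with $F$ Hurwitz, let $J_i=x_0^\top P_ix_0$, where $P_i$ solves the corresponding Lyapunov equation. The pursuer's deviations are $u=K_1x+\tilde u$ with $\tilde u\in L^2$. Differentiating $x^\top P_1x$ gives
$$
J_1=x_0^\top P_1x_0+\int_0^\infty(\tilde u^\top R\tilde u+2\tilde u^\top\Lambda x)\,dt,\qquad \Lambda=RK_1+B_1^\top P_1 .
$$
If $\Lambda=0$, no deviation is profitable. If $\Lambda e^{Ft}x_0\not\equiv0$, a small negative multiple of this function is a profitable deviation. The same argument applies to the evader. Hence the pair is an equilibrium from every $x_0$ exactly when $K_1=-R^{-1}B_1^\top P_1$ and $K_2=-\Pi^{-1}B_2^\top P_2$.

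With $W=P_1-P_2$, the Lyapunov equations then become
$$
Q=P_1(S_1-S_2)P_1+WS_2W,\qquad \kappa\Sigma-Q=P_2(S_2-S_1)P_2+WS_1W. \tag{4}
$$
Put $P=-P_1$ in Scenario 1 and $P=P_2$ in Scenario 2, so that $F=DP-SW$. System (3) consists of one equation of (4) and the sum of both. The sum reads $F^\top W+WF=-\kappa\Sigma$, so $F$ is Hurwitz if and only if $W>0$. ∎

**Remark 1 (Scope).** Equations (4) are the coupled AREs (40) of [1], so $\mathcal K$ describes exactly the equilibria constructed there. By the proof, $\kappa\notin\mathcal K$ also excludes every stabilizing linear equilibrium for a single $x_0$ whose trajectory spans $\mathbb R^n$. Nothing is claimed about nonlinear or memory strategies, or about equilibria valid only on a proper subspace. □

## 3. Limits of CPT-Based Capturability Conditions

The main theorem is stated in 3.1 and compared with the conditions of [1] in 3.2.

### 3.1 Main result

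**Problem 1.** For the game (1)-(2):

1) *Structure:* Which sets can occur as $\mathcal K$?

2) *Complexity:* Can membership in $\mathcal K$ be decided efficiently?

Let $\underline\theta$ and $\overline\theta$ be the smallest and largest eigenvalues of $\Sigma^{-1}Q$. An elementary bound first locates the range in which these questions arise.

**Proposition 1.** In Scenario 1, $(0,2\underline\theta]\subset\mathcal K$. In Scenario 2, $[2\overline\theta,\infty)\subset\mathcal K\subset(\overline\theta,\infty)$.

*Proof:* See Appendix A. ∎

Call a game *normalized* if $\underline\theta=1$ in Scenario 1, or $\overline\theta=1$ in Scenario 2. Rescaling $\Sigma$ achieves this and only changes the unit of $\kappa$. For rational $\delta\in(0,1/4)$, define
$$
\begin{aligned}
\mathcal U&=(2,\infty), & \mathcal I&=[2+\delta,\,1/\delta] &&\text{in Scenario 1},\\
\mathcal U&=(1,2), & \mathcal I&=[1,\,2-\delta] &&\text{in Scenario 2}.
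\end{aligned}
$$
Outside $\mathcal U$, all normalized games of a scenario have the same outcome. Every compact subset of $\mathcal U$ lies in $\mathcal I$ when $\delta$ is small.

**Theorem 1 (Capture windows and hardness).** Consider the game (1)-(2) with the capture set of Definition 1. Fix Scenario 1 or 2 and $\delta$. Let $\mathcal Y,\mathcal Z\subset\mathcal I$ be disjoint compact sets with $\mathcal Y\neq\emptyset$ and $1\notin\mathcal Y$.

(a) Some normalized game satisfies $\mathcal Y\subset\mathcal K$ and $\mathcal Z\cap\mathcal K=\emptyset$. If $\mathcal Y$ is a single point, dimension $n=3$ suffices.

(b) For every $n\ge3$, some normalized game of dimension $n$ has at least $2^{n-3}+1$ capture windows.

(c) For normalized games with rational data and variable dimension, it is NP-hard to distinguish the case $\mathcal Y\subset\mathcal K$ from the case $\mathcal I\cap\mathcal K=\emptyset$.

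All these games can be taken with $B_1=B_2=I$, $D=I$ and diagonal $Q,\Sigma$.

*Proof:* See Section 4. ∎

### 3.2 Analysis of Conditions

**Corollary 1.** Let the dimension be part of the input.

(a) In each of Scenarios 1 and 2, and for each fixed $\kappa\in\mathcal U$, deciding whether $\kappa\in\mathcal K$ is NP-hard for normalized games. Without normalization, deciding capture is NP-hard for each fixed $\epsilon_2>1$ and probability weighting.

(b) In Scenario 2, let $\kappa_*=\inf\mathcal K$. Then $\kappa_*\le2\overline\theta\le2\kappa_*$. For every constant $C<2$, it is NP-hard to compute a number in $[\kappa_*,C\kappa_*]$.

*Proof:* For (a), use Theorem 1(c) with $\mathcal Y=\{\kappa\}$. For an arbitrary fixed level $\kappa$, choose a rational $s$ with $s\kappa\in\mathcal U$ and replace $\Sigma$ by $s\Sigma$ in the instances for level $s\kappa$.

The inequalities in (b) follow from Proposition 1. Choose $\delta$ with $C(1+\delta)<2-\delta$ and take $\mathcal Y=\{1+\delta\}$. The two cases of Theorem 1(c) give $\kappa_*\le1+\delta$ and $\kappa_*\ge2-\delta$. A number in $[\kappa_*,C\kappa_*]$ separates them. ∎

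In the notation of [1], the present setting has $\mathcal Q_1=Q$ and $\mathcal Q_2=Q-\kappa\Sigma$.

(a) **Scenario 1.** The conditions of [1] require $\mathcal Q_2>0$, that is, $\kappa<\underline\theta$. Capture always persists up to $2\underline\theta$. It can then disappear and return at an arbitrarily large multiple of $\underline\theta$.

(b) **Scenario 2.** The condition $0<\mathcal Q_1<-\mathcal Q_2$ of [1] reads $\kappa>2\overline\theta$. In the present setting it suffices without the accompanying conditions, and it overestimates $\kappa_*$ by at most a factor of two. Unless P = NP, this is the best worst-case factor of any polynomial-time bound.

(c) **Scenario 3.** If $S_1=S_2$, then (4) forces $\kappa\Sigma=2Q$, which is the condition of [1]. The capture set has at most one point. Thus, unless P = NP, this is the only one of the three scenarios with an exact polynomial-time criterion.

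**Remark 2 (Role of the dimension).** The real zero set of polynomials of degree at most $d$ in $k$ variables has at most $d(2d-1)^{k-1}$ components [15]. Substitute $W=XX^\top$ in (3) and add the equation $\kappa s^2=1$. Since (3) forces $W$ to be nonsingular, $\mathcal K$ is a projection of this zero set. Hence there are at most $2^{O(n^2)}$ windows, and no fixed dimension suffices for all of Theorem 1(a). □

## 4. Ancillary results and proof of main result

Section 4.1 solves the AREs when time scales are separated, Section 4.2 encodes binary choices in a game, and Section 4.3 proves Theorem 1.

### 4.1 A Triangular Limit of the CPT-Based AREs

Given $S>0$, positive numbers $\theta_1,\dots,\theta_n$ and $\rho\in(0,1)$, consider the game with
$$
B_1=B_2=D=I,\qquad \Sigma=E^2,\qquad Q=\operatorname{diag}(\theta_k)E^2,\qquad E=\operatorname{diag}(\rho,\rho^2,\dots,\rho^n). \tag{5}
$$
The control weight is $S^{-1}$ for the weaker player and $(S+I)^{-1}$ for the stronger one. Put $h_k=h(\theta_k)$, where
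$$
h(\theta)=\theta/\kappa\ \text{ in Scenario 1},\qquad h(\theta)=1-\theta/\kappa\ \text{ in Scenario 2}.
$$

For $\zeta=(p,w)$ and $\zeta'=(p',w')$ in $\mathbb R^n\times\mathbb R^n$, define
$$
\mathcal G(\zeta,\zeta')=p^\top p'+w^\top Sw',\qquad \mathcal L(\zeta,\zeta')=2w^\top Sw'-p^\top w'-w^\top p'.
$$
Two vectors are *orthogonal* if both forms vanish on them. We call $(p_j,w_j)$ the $j$th *pair* of $\zeta$.

Let $\zeta_k$ consist of the $k$th columns of $\tilde P=PE^{-1}/\sqrt\kappa$ and $\tilde W=WE^{-1}/\sqrt\kappa$. Then (3) and the symmetry of $P,W$ are equivalent to
$$
\mathcal G(\zeta_k,\zeta_k)=h_k,\qquad \mathcal L(\zeta_k,\zeta_k)=1,\qquad \zeta_j\text{ is orthogonal to }\zeta_k\quad(j<k), \tag{6}
$$
$$
\tilde P_{kj}=\rho^{k-j}\tilde P_{jk},\qquad \tilde W_{kj}=\rho^{k-j}\tilde W_{jk}\qquad(j<k). \tag{7}
$$
At $\rho=0$, condition (7) makes both matrices upper triangular. This *triangular system* is solved column by column as follows.

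Start with $G=L=S$. At step $k$, these matrices are indexed by $k,\dots,n$. Partition them and define the *pivot* $\Delta_k$ by
$$
G=\begin{bmatrix}g_0&g^\top\\ g&G_0\end{bmatrix},\qquad L=\begin{bmatrix}l_0&l^\top\\ l&L_0\end{bmatrix},\qquad \Delta_k=h_k^2+2h_kl_0-g_0 .
$$
If $\Delta_k>0$, choose the upper or the lower root $z=-h_k\pm\sqrt{\Delta_k}$. Continue with the matrices $L^+,G^+$ given by
$$
L^+=L_0-\frac{h_k(g+2zl)(g+2zl)^\top}{2\Delta_k(z^2+g_0)}, \tag{8}
$$
$$
2h_kL^+-G^+=2h_kL_0-G_0-\frac{(2h_kl-g)(2h_kl-g)^\top}{\Delta_k}. \tag{9}
$$
A sequence of root choices is called a *branch*.

**Proposition 2.** Let all $h_j\ge0$, and let a branch have $\Delta_1,\dots,\Delta_k>0$, where $0\le k\le n$. There are vectors $\zeta_1,\dots,\zeta_k$, unique up to signs, that satisfy the triangular system up to index $k$ and for which the $j$th pair of $\zeta_j$ has ratio $p_j/w_j$ equal to the $j$th chosen root. Moreover:

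(a) A vector $\zeta$ orthogonal to $\zeta_1,\dots,\zeta_k$ is determined linearly by its last $n-k$ pairs, which are arbitrary. Writing these as $(p,w)$,
$$
\mathcal G(\zeta,\zeta)=|p|^2+w^\top Gw,\qquad \mathcal L(\zeta,\zeta)=2w^\top Lw-2p^\top w, \tag{10}
$$
where $G>0$ and $L$ are the matrices produced by $k$ steps.

(b) Let $M_k$ be the matrix of the map $\zeta\mapsto(\mathcal G(\zeta_j,\zeta),\mathcal L(\zeta_j,\zeta))_{j\le k}$ on vectors supported on the first $k$ pairs. Then $|\det M_k|=\prod_{j\le k}\sqrt{\Delta_j}$.

*Proof:* See Appendix B. ∎

The last pivot decides capture for the actual game.

**Proposition 3.** There is an absolute constant $C_0$ with the following property. Let $A\ge\max\{2,n,\|S\|,\|S^{-1}\|\}$, let $0\le h_k\le A$ for all $k$, and let $0<\rho\le A^{-C_0n^2}$ in (5).

(a) If some branch has $\Delta_k\ge1/A$ for all $k\le n$, then $\kappa\in\mathcal K$.

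(b) If every branch has $\Delta_k\ge1/A$ for $k<n$ and $\Delta_n\le-1/A$, then $\kappa\notin\mathcal K$.

*Proof:* See Appendix C. ∎

### 4.2 Encoding Binary Choices in a Game

Only three values of $\theta_k$ are needed, namely $1$, $\theta_{\rm s}$ and $\theta_{\rm r}$. Take
$$
\begin{aligned}
\theta_{\rm s}&=1/\delta, & \theta_{\rm r}&\in[1,\,1/(2\delta)] &&\text{in Scenario 1},\\
\theta_{\rm s}&=1/4, & \theta_{\rm r}&\in[1/2,\,1) &&\text{in Scenario 2}.
\end{aligned}
$$
Write $h_{\rm g}=h(1)$, $h_{\rm s}=h(\theta_{\rm s})$ and $h_{\rm r}=h(\theta_{\rm r})$. For $\kappa\in\mathcal I$,
$$
0\le h_{\rm g}<\tfrac12,\qquad h_{\rm s}\ge\tfrac34,\qquad 0<h_{\rm r}<h_{\rm s}, \tag{11}
$$
and $h_{\rm g}>0$ unless $\kappa=1$. Define
$$
\varphi(\kappa)=\frac{1-2h_{\rm r}}{1-h_{\rm r}/h_{\rm s}}=
\begin{cases}
\dfrac{1-2\theta_{\rm r}/\kappa}{1-\theta_{\rm r}/\theta_{\rm s}} & \text{in Scenario 1},\\[3mm]
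\dfrac{2\theta_{\rm r}+\theta_{\rm s}-\kappa-2\theta_{\rm r}\theta_{\rm s}/\kappa}{\theta_{\rm r}-\theta_{\rm s}} & \text{in Scenario 2}.
\end{cases}
$$
On $\mathcal I$, this function is less than one. It is strictly increasing in Scenario 1 and strictly decreasing in Scenario 2. In both scenarios $\varphi(2\theta_{\rm r})=0$.

**Proposition 4.** Fix the scenario, $\delta$, $\theta_{\rm r}$, a compact set $\mathcal Y\subset\mathcal I\setminus\{1\}$ and $c\in(0,1)$. There is a constant $C\ge1$, depending only on these, with the following property.

Let $m\in\{1,2\}$, $N\ge0$ and $\eta\in(0,1]$. Let $f_1,\dots,f_N\in\mathbb R^m$ have first entries $d_j>0$ and satisfy $\sum_j|f_j|^2/d_j\le1-c$. Put
$$
\mathcal E(\kappa)=\min_{y\in\{0,1\}^N}\Big|\sum_jy_jf_j-\varphi(\kappa)e_1\Big| .
$$
Then there is a normalized game (5) of dimension $N+m+2$ such that
$$
\begin{aligned}
\kappa\in\mathcal Y,\quad \mathcal E(\kappa)\le\eta\ \ &\Longrightarrow\ \ \kappa\in\mathcal K,\\
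\kappa\in\mathcal I,\quad \mathcal E(\kappa)\ge C\eta\ \ &\Longrightarrow\ \ \kappa\notin\mathcal K .
\end{aligned}
$$
If $\theta_{\rm r}$, $\eta$ and the $f_j$ are rational, the game has rational data and is computable in polynomial time from $\eta$ and the $f_j$.

*Proof:* See Appendix D. ∎

The game has four kinds of coordinates, listed from fast to slow.

- Each of $N$ *switches* has two roots, and the choice between them is a bit $y_j$.
- In the $m$ *resonators*, the stronger player can be nearly idle in one direction only when the bits match $\varphi(\kappa)$.
- A *relay* amplifies the difference between a match and a mismatch.
- A *gate* supplies the last pivot, which is positive only for a match.

### 4.3 Proof of Theorem 1

**Part (a) for a single point.** Let $\mathcal Y=\{\kappa_0\}$. Take $\theta_{\rm r}=\kappa_0/2$, $N=0$ and $m=1$. Then $\mathcal E=|\varphi|$ vanishes at $\kappa_0$ and is bounded away from zero on $\mathcal Z$. Proposition 4 with small $\eta$ gives the required game of dimension three.

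**Part (b).** Choose $2\theta_{\rm r}$ in the interior of $\mathcal I$. Choose $d\in(0,1/2]$ so that $[-d,d]$ lies in the image of that interior under $\varphi$. Apply Proposition 4 with $\varphi^{-1}([0,d])$ in place of $\mathcal Y$ and
$$
c=\tfrac12,\quad m=1,\quad N=n-3,\quad f_j=2^{-j}d,\quad \eta=2^{-N-1}d/C .
$$
For $i=0,\dots,2^N-1$, the level with $\varphi(\kappa)=i2^{-N}d$ belongs to $\mathcal K$, and the level with $\varphi(\kappa)=(i-\frac12)2^{-N}d$ does not. The excluded levels separate the included ones from each other and from $\kappa=2$. Since $2\in\mathcal K$ by Proposition 1, there are at least $2^N+1$ windows.

**Parts (a) and (c).** SUBSET SUM asks whether some subset of given positive integers $s_1,\dots,s_q$ has a given sum $s>0$. It is NP-complete [16]. From an instance we construct, in polynomial time, a game with these properties:

- $\mathcal Z\cap\mathcal K=\emptyset$ in all cases;
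- $\mathcal Y\subset\mathcal K$ if the instance is solvable;
- $\mathcal I\cap\mathcal K=\emptyset$ if it is not.

This proves (c), and any solvable instance gives (a).

Take $\theta_{\rm r}=1$ in Scenario 1 and $\theta_{\rm r}=1-\delta/4$ in Scenario 2. Then $\varphi(\mathcal I)\subset[3c,1-3c]$ for some rational $c>0$. Let $C$ be the constant of Proposition 4. Choose $k$ so that $\ell=(1-3c)2^{-k}$ satisfies
$$
\ell\le c,\qquad 3\ell\le\operatorname{dist}\big(\varphi(\mathcal Y),\varphi(\mathcal Z)\big).
$$
Let $\mathcal A$ be the set of $i\in\{0,\dots,2^k-1\}$ for which $[i\ell,(i+2)\ell]$ meets $\varphi(\mathcal Y)$. None of these objects depends on the instance.

Introduce binary *digits* $y_1,\dots,y_k$ and binary *auxiliary variables* $y^*$, $y'_1,\dots,y'_q$ and $y''_i$ for $i\in\mathcal A$. Consider the equations
$$
\sum_{j=1}^qs_jy'_j=sy^*,\qquad \sum_{i\in\mathcal A}y''_i=y^*,\qquad \sum_{j=1}^k2^{k-j}y_j=\sum_{i\in\mathcal A}i\,y''_i . \tag{12}
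$$
Multiply them by $1,B,B^2$, where the integer $B$ exceeds the sum of the absolute values of all coefficients, and add. This gives one equation $\sum_ja_jy_j=0$ with integer coefficients, equivalent to (12) on binary vectors. From here on, such sums run over all variables.

Give digit $j$ the weight $d_j=2^{k-j}\ell$. Give the auxiliary variables equal weights with total $\ell$. Put
$$
\lambda=\frac{c}{1+\sum_ja_j^2/d_j},\qquad \eta=\frac{\min\{\lambda,\ell\}}{C}.
$$
Append further digits $y_{k+1},\dots,y_{k'}$ with $d_j=2^{k-j}\ell$ and $a_j=0$, where $k'\ge k$ is least with $2^{k-k'}\ell\le\eta$. For every variable, set $f_j=(d_j,\lambda a_j)^\top$. Then
$$
\sum_j|f_j|^2/d_j\le(1-3c)+\ell+c\le1-c .
$$
These data have polynomial size, and Proposition 4 applies with $m=2$. Every binary vector falls into one of three cases.

1. It violates (12). Then the second entry of $\sum_jy_jf_j$ has modulus at least $\lambda\ge C\eta$.

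2. It satisfies (12) with $y^*=0$. Then only appended digits can be nonzero, so $\sum_jy_jd_j\le\ell$. This is at distance at least $\ell\ge C\eta$ from $\varphi(\mathcal I)$.

3. It satisfies (12) with $y^*=1$. Then the instance is solvable, and $\sum_jy_jd_j\in[i\ell,(i+2)\ell]$ for some $i\in\mathcal A$. This is within $2\ell$ of $\varphi(\mathcal Y)$, hence at distance at least $\ell$ from $\varphi(\mathcal Z)$.

Thus $\mathcal E\ge C\eta$ on $\mathcal Z$. If the instance is unsolvable, the same holds on all of $\mathcal I$.

Now suppose that the instance is solvable. Fix a solution $y'$, set $y^*=1$, and set exactly one $y''_i$ equal to one. The auxiliary variables contribute a weight $d_*\in(0,\ell]$ that does not depend on $i$. For $\kappa\in\mathcal Y$, the number $(\varphi(\kappa)-d_*)/\ell$ lies in $[0,2^k)$, and its integer part $i$ belongs to $\mathcal A$. Use this $i$, and take the digits from the binary expansion of that number. Then (12) holds and $\mathcal E(\kappa)\le2^{k-k'}\ell\le\eta$. Hence $\mathcal Y\subset\mathcal K$. ∎

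## 5. Illustrative Examples

Both examples are games (5) in $\mathbb R^3$ with
$$
S=\begin{bmatrix}7/5&7/5&0\\ 7/5&7/5+1/400&1/4\\ 0&1/4&26\end{bmatrix}>0 .
$$
The first step of the recursion changes only the entries $g_0,l_0$ used in the second step. Its results are as follows.

| $h_1$ | $\Delta_1$ | root | $g_0-1/400$ | $l_0-1/400$ |
|---|---|---|---|---|
| $1/2$ | $1/4$ | $0$ | $0$ | $0$ |
| $3/5$ | $16/25$ | $1/5$ | $7/320$ | $287/1920$ |
| $3/5$ | $16/25$ | $-7/5$ | $147/320$ | $329/640$ |

If $z$ is the root chosen at the second step, (8)-(9) give
$$
\Delta_3=h_3^2+26(2h_3-1)+\frac1{16\Delta_2}\left[h_2(h_2-h_3)\frac{(1+2z)^2}{z^2+g_0}-(2h_2-1)^2\right]. \tag{13}
$$
In the last two rows of the table, $l_0>g_0>1/42$. For $h_2\ge1/2$ this gives $\Delta_2>h_2^2$. By the Cauchy-Schwarz inequality, it also gives $(1+2z)^2/(z^2+g_0)\le4+1/g_0<46$.

### 5.1 Scenario 1

Let $(\theta_1,\theta_2,\theta_3)=(2,3,1)$.

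At $\kappa=4$, one has $(h_1,h_2,h_3)=(\frac12,\frac34,\frac14)$. The first row of the table gives $\Delta_2=451/800$, and the upper root satisfies $0<z<10^{-3}$. Then (13) yields $\Delta_3>3$.

At $\kappa=10/3$, one has $(h_1,h_2,h_3)=(\frac35,\frac9{10},\frac3{10})$. The bounds above give $\Delta_3<-8$ on all branches.

By Propositions 1 and 3, for all small $\rho$, capture holds for $\kappa\le2$, fails at $\kappa=10/3$, and returns at $\kappa=4$.

### 5.2 Scenario 2

Let $(\theta_1,\theta_2,\theta_3)=(\frac23,\frac13,1)$.

At $\kappa=4/3$, the values $h_k$ are again $(\frac12,\frac34,\frac14)$, so one branch has $\Delta_3>3$. At $\kappa=5/3$, they are $(\frac35,\frac45,\frac25)$, and $\Delta_3<-3$ on all branches.

For all small $\rho$, capture holds at $\kappa=4/3$, fails at $\kappa=5/3$, and holds for every $\kappa\ge2$. Making a stronger evader more loss averse can therefore destroy capture.

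## 6. Conclusion

For the linear feedback equilibria of [1], the dependence of capture on the evader's loss multiplier is arbitrary, in the sense of Theorem 1(a), on the whole range left open by one eigenvalue bound. A threshold need not exist even in three dimensions. In variable dimension, no exact polynomial-time criterion exists unless P = NP, and under the same assumption the factor two for a stronger evader is optimal.

The constructions use widely separated weights, and the reduction is from SUBSET SUM, so strong NP-hardness is not proved. It remains open whether hardness persists for polynomially conditioned data. The largest possible number of windows, which lies between $2^{n-3}+1$ and $2^{O(n^2)}$, is also open.

## Appendix A. Proof of Proposition 1

In Scenario 2, the first equation of (3) with $W>0$ gives $\kappa\Sigma-Q>0$. Hence $\kappa>\overline\theta$.

In both scenarios, the claimed range of capture is the set of $\kappa$ with $V\triangleq2Q_*-\kappa\Sigma\ge0$. We vary the Brouwer argument of [1, proof of Proposition 3] and use its square-root formula.

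Apply the congruence $X\mapsto D^{1/2}XD^{1/2}$ to $P,W,Q_*,\Sigma$, and the inverse congruence to $S$. This reduces the problem to $D=I$. For symmetric $P$, the second equation of (3) is a regulator ARE with positive definite weights. It has a unique positive definite solution $W(P)$. This solution is stabilizing, so it is continuous in $P$ by the implicit function theorem. Put
$$
\mathcal T(P)=\tfrac12\big[(W(P)^2+2V)^{1/2}-W(P)\big],\qquad a=\sqrt{2\|V\|}.
$$
Since $W^2\le W^2+2V\le(W+aI)^2$, operator monotonicity of the square root gives $0\le\mathcal T(P)\le aI/2$. By Brouwer's theorem, $\mathcal T$ has a fixed point. There $(2P+W)^2=W^2+2V$, that is, $2P^2+PW+WP=V$. Adding the second equation of (3) gives the first. ∎

## Appendix B. Proof of Proposition 2

The case $k=0$ is the definition of the two forms. Assume the statement for $k-1$, and write $h=h_k$ and $\Delta=\Delta_k$. Since $g_0>0$ and $\Delta>0$, one has $h>0$.

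By (a), the vector $\zeta_k$ is determined by its $k$th pair, which must satisfy
$$
p_k^2+g_0w_k^2=h,\qquad 2l_0w_k^2-2p_kw_k=1 . \tag{14}
$$
Thus $w_k\ne0$, and $z=p_k/w_k$ satisfies
$$
z^2+g_0=2h(l_0-z), \tag{15}
$$
which is equivalent to $(z+h)^2=\Delta$. For either root, (15) gives $l_0-z>0$. The solutions of (14) are therefore $w_k=\pm(2(l_0-z))^{-1/2}$ and $p_k=zw_k$.

Take a vector orthogonal to $\zeta_1,\dots,\zeta_{k-1}$, with $k$th pair $(\pi,\omega)$ and later pairs $(p',w')$. By (10), it is orthogonal to $\zeta_k$ exactly when
$$
z\pi+g_0\omega+g^\top w'=0,\qquad -\pi+(2l_0-z)\omega+2l^\top w'=0 . \tag{16}
$$
By (15), the determinant of this system in $(\pi,\omega)$ is $2(z+h)(l_0-z)$. The Schur complement of $M_{k-1}$ in $M_k$ is $w_k$ times the matrix of the system. Its determinant is thus $z+h=\pm\sqrt\Delta$, which proves (b).

Solving (16) gives
$$
\omega=-\frac{(g+2zl)^\top w'}{2(z+h)(l_0-z)} .
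$$
The terms of $\mathcal L/2$ that involve $(\pi,\omega)$ are $l_0\omega^2+2\omega\,l^\top w'-\pi\omega=-(l_0-z)\omega^2$. Together with (15), this gives (8).

Next, put $H=h^2I+2hL-G$ and $q=2hl-g$. Then (10) gives $\mathcal G-h\mathcal L=|p+hw|^2-w^\top Hw$. Orthogonality to $\zeta_k$ for this form reads $(z+h)(\pi+h\omega)=\Delta\omega+q^\top w'$. Squaring and substituting yields
$$
\mathcal G-h\mathcal L=|p'+hw'|^2-w'^\top\big(h^2I+2hL_0-G_0-qq^\top/\Delta\big)w',
$$
which gives (9). Finally, $G^+>0$ because $\mathcal G$ is positive definite. ∎

## Appendix C. Proof of Proposition 3

All implied constants are absolute. We write $a\lesssim b$ for $a\le A^{O(n)}b$.

A vector with $\mathcal G(\zeta,\zeta)=h_k$ has $|\zeta|\le A$. Hence, along a branch with $\Delta_1,\dots,\Delta_k\ge1/A$, the entries of $M_k$ are at most $A^{O(1)}$ in modulus, and $|\det M_k|\ge A^{-n}$. Cramer's rule gives $\|M_k^{-1}\|\lesssim1$. It follows that the linear map in Proposition 2(a), and the matrices $G,L$ after $k$ steps, have norm $\lesssim1$.

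**(a)** Use (7) to eliminate the entries below the diagonal. System (6) becomes a square quadratic system $\mathcal F_\rho(X)=0$ in the $n(n+1)$ remaining entries.

The given branch yields a solution $X_0$ of $\mathcal F_0=0$. Choose its signs so that the diagonal of $\tilde W$ is positive. By the second equation of (14), these diagonal entries are at least $A^{-O(n)}$.

Group the unknowns by column, and group the equations by their larger index. The Jacobian $\mathcal J$ of $\mathcal F_0$ at $X_0$ is block triangular. Its $k$th diagonal block is $M_k$ with the last two rows doubled. Thus $|\det\mathcal J|\ge A^{-n^2}$, and Cramer's rule gives $\|\mathcal J^{-1}\|\le A^{O(n^2)}$.

For $|X-X_0|\le r\le1$, one has
$$
\|\mathcal F_\rho'(X)-\mathcal J\|\le(r+\rho)A^{O(1)},\qquad |\mathcal F_\rho(X_0)|\le\rho A^{O(1)} .
$$
If $C_0$ is large, $X\mapsto X-\mathcal J^{-1}\mathcal F_\rho(X)$ is therefore a contraction of a closed ball of radius $\rho A^{O(n^2)}$ about $X_0$. Its fixed point solves (6)-(7).

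The leading principal minors of $\tilde W$ are at least $A^{-O(n^2)}$ at the triangular solution. They change by at most $\rho A^{O(n^2)}$, so they remain positive. The symmetric matrix $W=\sqrt\kappa\,\tilde WE$ then has positive leading principal minors. Hence $W>0$, and Lemma 1 applies.

**(b)** Suppose that (6)-(7) has a real solution. Delete its entries below the diagonal, which have modulus at most $\rho A$. The resulting columns $\hat\zeta_k$ have norm at most $A$ and satisfy (6) up to errors $\rho A^{O(1)}$.

Assume inductively that $\hat\zeta_1,\dots,\hat\zeta_{k-1}$ lie within $\varepsilon\ge\rho$ of the exact columns $\zeta_1,\dots,\zeta_{k-1}$ of some branch. For $k=1$, take $\varepsilon=\rho$. Each step will multiply $\varepsilon$ by at most $A^{O(n)}$. Thus $\varepsilon\le\rho A^{O(n^2)}$ throughout, which is small enough for the estimates below when $C_0$ is large.

The vector $\hat\zeta_k$ is orthogonal to $\zeta_1,\dots,\zeta_{k-1}$ up to errors $\lesssim\varepsilon$. Since $\|M_{k-1}^{-1}\|\lesssim1$, a change $\lesssim\varepsilon$ in its first $k-1$ pairs makes it exactly orthogonal. By (10), its $k$th pair $(p,w)$ satisfies
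$$
|p^2+g_0w^2-h_k|\lesssim\varepsilon,\qquad |2l_0w^2-2pw-1|\lesssim\varepsilon .
$$
The second estimate gives $1/|w|\lesssim1$. Subtracting $h_k$ times the second expression from the first and dividing by $w^2$ gives
$$
|(p/w+h_k)^2-\Delta_k|\lesssim\varepsilon . \tag{17}
$$

If $k<n$, then $\Delta_k\ge1/A$, so $|p/w-z|\lesssim\varepsilon$ for one of the two roots $z$. Consequently $|2(l_0-z)w^2-1|\lesssim\varepsilon$. The solutions of (14) for this root have $2(l_0-z)w_k^2=1$ and $|w_k|\le A$, so one of them is at distance $\lesssim\varepsilon$ from $(p,w)$. Hence $\hat\zeta_k$ is at distance $\lesssim\varepsilon$ from an exact column, and the induction continues.

If $k=n$, then (17) contradicts $\Delta_n\le-1/A$. Thus (3) has no real symmetric solution. ∎

## Appendix D. Proof of Proposition 4

In this proof, a *constant* depends only on the data fixed in the first sentence of the proposition. The construction uses a small rational $\mu>0$. The symbol $\tilde O(\mu^2)$ denotes a quantity bounded by $\mu^2$ times a fixed polynomial in $N$, $1/\eta$ and $\max_j1/d_j$, uniformly over $\kappa\in\mathcal I$ and over all branches. Every smallness requirement on $\mu$ is met by the reciprocal of such a polynomial.

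**Step 1: The game.** By (11), there are a rational constant $\tau>0$ and a positive integer constant $T$ such that
$$
(4h_{\rm r}+2)\tau\le\tfrac12h_{\rm r}^2\ \text{ on }\mathcal I,\qquad (1-2h_{\rm g})T^2\ge4\ \text{ on }\mathcal I,\qquad h_{\rm g}T^2\ge6\ \text{ on }\mathcal Y. \tag{18}
$$
Put $\nu=2C_1T\eta$ and $C=4C_1^2T^2$. The integer constant $C_1\ge1$ is found in Step 4 and does not depend on $\nu$.

Let $n=N+m+2$. Coordinates $1,\dots,N$ are the switches, the next $m$ are the resonators, coordinate $n-1$ is the relay, and coordinate $n$ is the gate. Set $\theta_k=\theta_{\rm s}$ for the switches and the relay, $\theta_k=\theta_{\rm r}$ for the resonators, and $\theta_n=1$. The game is then normalized.

With $r=(w_{N+1},\dots,w_{N+m})^\top$, put
$$
\xi=r+\mu w_{n-1}e_1,\qquad \mathcal R=(\mu\nu w_{n-1}+Tw_n)^2+w_n^2,
$$
and define $S$ by
$$
w^\top Sw=\tau|\xi|^2+\tau\sum_{j=1}^N\big(\mu^2d_jw_j^2+2\mu w_jf_j^\top\xi\big)+\mathcal R . \tag{19}
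$$
For $y\in\{0,1\}^N$, let $\Gamma_y=\sum_jy_jf_jf_j^\top/d_j$. Its trace is at most $1-c$, so
$$
0\le\Gamma_y\le(1-c)I,\qquad \Gamma_ye_1=\sum_jy_jf_j .
$$
The right side of (19) equals
$$
\tau\sum_jd_j\big(\mu w_j+f_j^\top\xi/d_j\big)^2+\tau\,\xi^\top\big(I-\Gamma_{(1,\dots,1)}\big)\xi+\mathcal R .
$$
Hence $S>0$.

**Step 2: A rule for small coordinates.** Suppose that a step of the recursion has
$$
h_k=h_{\rm s},\qquad g_0=\mu^2a,\qquad l_0=\mu^2a',\qquad g=l=\mu f,
$$
where $a>0$ and $a,1/a,|a'|$ are polynomially bounded. Its pivot is $h_{\rm s}^2+\tilde O(\mu^2)$. The upper root is $\tilde O(\mu^2)$, and the lower root is $-2h_{\rm s}+\tilde O(\mu^2)$.

Record the upper root by $y=1$ and the lower root by $y=0$. Substitution in (8)-(9) gives
$$
L^+=L_0-\Big(\frac{y}{2h_{\rm s}a}+\tilde O(\mu^2)\Big)ff^\top,\qquad G^+=G_0-\Big(\frac ya+\tilde O(\mu^2)\Big)ff^\top, \tag{20}
$$
where the error terms are scalars.

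**Step 3: The switches.** Rule (20) applies to switch $j$ with $a=a'=\tau d_j$. It changes both quadratic forms by multiples of $(f_j^\top\xi)^2$, so it does not affect the other switches.

After $N$ steps with choices $y\in\{0,1\}^N$, the forms of $G$ and $L$ are exactly $\xi^\top\bar G\xi+\mathcal R$ and $\xi^\top\bar L\xi+\mathcal R$, where
$$
\bar G=\tau(I-\Gamma_y)+\tilde O(\mu^2),\qquad \bar L=\tau\Big(I-\frac{\Gamma_y}{2h_{\rm s}}\Big)+\tilde O(\mu^2).
$$
For small $\mu$, one has $\frac12c\tau I\le\bar G\le2\tau I$ and $\|\bar L\|\le2\tau$. Moreover,
$$
q\triangleq(2h_{\rm r}\bar L-\bar G)e_1=\tau\Big(1-\frac{h_{\rm r}}{h_{\rm s}}\Big)\Big(\sum_jy_jf_j-\varphi(\kappa)e_1\Big)+\tilde O(\mu^2). \tag{21}
$$

**Step 4: The resonators.** By (18), the spectrum of $H=h_{\rm r}^2I+2h_{\rm r}\bar L-\bar G$ lies in $[h_{\rm r}^2/2,\,3h_{\rm r}^2/2]$. By (9), the resonator pivots are $H_{11}$ and, if $m=2$, $H_{22}-H_{12}^2/H_{11}$. Each is at least $h_{\rm r}^2/2$.

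Restricted to the resonator pairs, the $m$ resonator columns span a subspace $\{(Z\omega,\omega):\omega\in\mathbb R^m\}$. The matrix $Z$ is upper triangular, with the chosen roots on its diagonal. By (6), the form $\mathcal G-h_{\rm r}\mathcal L$ vanishes on the span of these columns. Thus
$$
Z^\top Z+\bar G=h_{\rm r}(2\bar L-Z-Z^\top). \tag{22}
$$
Equivalently, $U^\top U=H$ for $U=Z+h_{\rm r}I$. In particular, $\|Z\|$ and $\|U^{-1}\|$ are bounded by constants.

The first column of $U^\top U=H$ gives
$$
q=\operatorname{diag}(U_{11}+h_{\rm r},\,U_{11})\,Z^\top e_1, \tag{23}
$$
where the second entry is omitted if $m=1$. Hence $|q|$ is at most a constant times $|Z^\top e_1|$ on every branch. The reverse bound holds when the first resonator takes the upper root, because then $U_{11}\ge h_{\rm r}/\sqrt2$.

Consider a vector orthogonal to the switch columns, with resonator pairs $(\pi,r)$. By (10), it is orthogonal to the resonator columns exactly when
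$$
Z^\top\pi+\bar G\xi=0,\qquad 2\bar L\xi-Z^\top r-\pi=0 .
$$
Thus $(\pi,\xi)=\mu w_{n-1}(\bar\pi,\bar\xi)$, where
$$
Z^\top\bar\pi+\bar G\bar\xi=0,\qquad \bar\pi+(Z^\top-2\bar L)\bar\xi=Z^\top e_1 . \tag{24}
$$
After the resonator steps, the forms of $G$ and $L$ are therefore $\mu^2b\,w_{n-1}^2+\mathcal R$ and $\mu^2b'w_{n-1}^2+\mathcal R$, with
$$
b=|\bar\pi|^2+\bar\xi^\top\bar G\bar\xi,\qquad b'=\bar\xi^\top\bar L\bar\xi-\bar\pi^\top(\bar\xi-e_1).
$$

Eliminating $\bar\pi$ from (24) and using (22) gives
$$
U^\top(Z^\top Z+\bar G)\,\bar\xi=-h_{\rm r}Z^\top Z^\top e_1 .
$$
So $|\bar\xi|$, and then $|\bar\pi|$, is at most a constant times $|Z^\top e_1|$. In particular, $b$ and $|b'|$ are bounded by constants. Conversely, the second equation of (24) bounds $|Z^\top e_1|$ by a constant times $\sqrt b$.

Write $\mathcal E_y=|\sum_jy_jf_j-\varphi(\kappa)e_1|$. Combining these bounds with (21) and (23) gives an integer constant $C_1$ such that
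$$
\begin{aligned}
\sqrt b&\ge\mathcal E_y/C_1-\tilde O(\mu^2) &&\text{on every branch},\\
\sqrt b&\le C_1\mathcal E_y+\tilde O(\mu^2) &&\text{if the first resonator takes the upper root}.
\end{aligned} \tag{25}
$$

**Step 5: The relay and the gate.** Rule (20) applies to the relay with $a=b+\nu^2$, $a'=b'+\nu^2$ and $f=\nu T$. Put $\psi=\nu^2/(b+\nu^2)$ if the relay takes the upper root, and $\psi=0$ otherwise. The last pivot is
$$
\Delta_n=h_{\rm g}^2-(1-2h_{\rm g})(T^2+1)+\Big(1-\frac{h_{\rm g}}{h_{\rm s}}\Big)T^2\psi+\tilde O(\mu^2).
$$
For small $\mu$, the error has modulus at most one. Since $2-1/h_{\rm s}\ge2/3$, (11) and (18) give
$$
\Delta_n\ge2-T^2(1-\psi)\ \text{ on }\mathcal Y,\qquad \Delta_n\le-2+T^2\psi\ \text{ on }\mathcal I. \tag{26}
$$

Let $\kappa\in\mathcal Y$ and $\mathcal E(\kappa)\le\eta$. Choose a minimizing $y$ at the switches and the upper root at every later step. For small $\mu$, (25) gives $\sqrt b\le2C_1\eta=\nu/T$. Then $1-\psi\le T^{-2}$, and (26) gives $\Delta_n\ge1$.

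Let $\kappa\in\mathcal I$ and $\mathcal E(\kappa)\ge C\eta$. For small $\mu$, (25) gives $\sqrt b\ge2C_1T^2\eta=T\nu$ on every branch. Then $\psi\le T^{-2}$, and (26) gives $\Delta_n\le-1$.

**Step 6: The time scales.** On every branch and for every $\kappa\in\mathcal I$, the pivots $\Delta_1,\dots,\Delta_{n-1}$ exceed a positive constant. Hence one integer $A$ satisfies the requirements of Proposition 3 for all the levels considered in Step 5. Taking $\rho=A^{-\lceil C_0\rceil n^2}$ proves both implications.

For rational input, $\mu$, $S$, $S^{-1}$ and $(S+I)^{-1}$ have polynomial bit length and are computable in polynomial time. The same then holds for $A$, $\rho$, $Q$ and $\Sigma$. ∎
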